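# Optimal Transport Between Local Distributions Can Be Global

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether optimal transport between two distributions with only short-range structure must itself have short range, as convolutional parametrizations presume. We show that it need not. On cubes of side $L=2^j$ in $\mathbb Z^D$ we construct two nearest-neighbor Markov random fields with smooth densities. Both are finitely dependent, both satisfy a log-Sobolev inequality uniformly in $L$, and exchanging two channels turns one into the other. Yet their Brenier map, and their Sinkhorn coupling at small regularization and large $L$, compute a majority vote over the whole input, up to an error that can be made as small as desired. For $D\ge3$ the fields do not depend on $L$. For $D=2$ the amplitude of one noise channel is taken of order $(\log L)^{-3/2}$.

Approximating a single output pixel therefore requires reading a constant fraction of the input, and dual variables that are sums of local terms miss the optimal dual value by an amount that diverges with $L$. When the target's noise channel is removed, we also show that at fixed small regularization the conditional Langevin dynamics has spectral gap at most $e^{-cL^{D-1}}$ for most inputs. At large regularization the same marginals have an exponentially local transport map and a gap bounded below. Regularized transport thus has a phase transition that is present in neither marginal.

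## 1 Introduction

Large-scale optimal transport is mostly applied to spatial data such as images, volumes and videos. Models for such data usually rely on locality, with each output pixel computed from nearby input pixels. To use this inductive bias for transport, one needs to know whether the optimal coupling inherits the locality of its marginals.

Daniels, Maunu and Hand [1] met this question in their work on the SCONES method. Following Seguy et al. [2], they train neural dual variables for regularized transport. They then sample the conditional coupling by Langevin dynamics. Their paper closes with two open directions. First, convolutional dual variables did no better than fully connected ones, and they suggest that the optimal coupling may be nonlocal. Second, they expect weaker regularization to help Langevin dynamics mix, and they ask what happens for targets that are not log-concave.

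Their argument for nonlocality is that the quadratic cost is invariant under permutations of the coordinates. This shows that the cost does not know the lattice. The marginals do know it, however, and when both have independent pixels the optimal coupling acts pixel by pixel. The real question is whether optimality can *create* long-range dependence when the marginals have none.

We show that it can. Our examples have $N=L^D$ pixels, where $L$ is a power of two. They are restrictions of fixed stationary fields when $D\geq3$. When $D=2$ they require a noise amplitude $O((\log L)^{-3/2})$. Our contributions are the following.

1. We construct finitely dependent Markov fields for which one channel of the transport map is, up to a small error, a channel of the input times the sign of a sum over all pixels (Theorem 4.2). This holds without regularization, and for small fixed regularization when $L$ is large. An algorithm that reads $o(N)$ pixels predicts this channel hardly better than the constant zero.
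2. In the same regime, a source dual variable that is a sum of terms with receptive fields of side $L/2$ cannot come within a bounded distance of the optimal dual value as $L\to\infty$, whatever its width or depth (Theorem 4.4).
3. For the version of the example with no noise channel in the target, at fixed small regularization, conditional Langevin dynamics has an exponentially small spectral gap for most inputs (Theorem 4.5). The gap of the unconditional dynamics is bounded below.
4. At large regularization, the same marginals give an exponentially local map and a conditional gap bounded below, uniformly in $L$ (Theorem 4.6).

## 2 Background and Related Work

### 2.1 Regularized Optimal Transport

Let $\sigma,\tau$ be probability measures whose supports are boxes $\mathcal X,\mathcal Y\subseteq[-1,1]^d$. We assume that $\mathcal X$ has nonempty interior and that $\sigma$ has a positive density on it.

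**Definition 2.1 (Regularized OT).** For $\lambda\ge0$ and $c(x,y)=\frac12|x-y|^2$, let
$$\mathrm{OT}_\lambda=\min_\pi\ \mathbb E_\pi[c]+\lambda\,\mathrm{KL}(\pi\,\|\,\sigma\otimes\tau),$$
where $\pi$ ranges over couplings of $\sigma$ and $\tau$, and the second term is omitted when $\lambda=0$. We write $\pi_\lambda$ for the unique minimizer and $T_\lambda(x)=\mathbb E_{\pi_\lambda}[Y\mid X=x]$.

Thus $T_0$ is the Brenier map [3], and for $\lambda>0$ the measure $\pi_\lambda$ is the Sinkhorn coupling. The dual objective used in [1] is
$$J_\lambda(\varphi,\psi)=\mathbb E_\sigma\varphi+\mathbb E_\tau\psi-\lambda\,\mathbb E_{\sigma\otimes\tau}\exp\Big(\frac{\varphi(x)+\psi(y)-c(x,y)}{\lambda}-1\Big).$$
For $\lambda=0$ the last term is replaced by the constraint $\varphi+\psi\le c$ on $\mathcal X\times\mathcal Y$. In both cases $\sup J_\lambda=\mathrm{OT}_\lambda$. We use the following classical description of the optimizers [3, 4].

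**Proposition 2.2.** *There are convex potentials $\Phi$ on $\mathcal X$ and $\Psi$ on $\mathcal Y$, unique up to adding opposite constants, with the following properties. Put $\Gamma(x,y)=\Phi(x)+\Psi(y)-\langle x,y\rangle$.*

1. *If $\lambda>0$, then $d\pi_\lambda=e^{-\Gamma/\lambda}\,d\sigma\, d\tau$ and*
$$\Phi(x)=\lambda\log\int e^{(\langle x,y\rangle-\Psi(y))/\lambda}\,d\tau(y),$$
*with the symmetric formula for $\Psi$. Alternating these two formulas (Sinkhorn's iteration) converges uniformly to the potentials, up to constants.*
2. *If $\lambda=0$, then $\Phi(x)=\max_{y\in\mathcal Y}(\langle x,y\rangle-\Psi(y))$, with the symmetric formula for $\Psi$. In particular $\Gamma\ge0$. Moreover $\Gamma=0$ holds $\pi_0$-almost surely.*

*In both cases $T_\lambda=\nabla\Phi$ almost everywhere.*

These formulas show that $\Phi$ and $\Psi$ are $1$-Lipschitz in each coordinate.

### 2.2 Langevin Sampling

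For a measure $\mu$ with a smooth positive density on a box, the Langevin diffusion reflected at the boundary relaxes in $L^2(\mu)$ at the rate
$$\operatorname{gap}(\mu)=\inf_f\frac{\mathbb E_\mu|\nabla f|^2}{\operatorname{Var}_\mu f}.$$
With exact scores and dual variables, and without annealing or discretization, the sampler of [1] is Langevin dynamics for $\pi_\lambda(\cdot\mid x)$.

### 2.3 Locality and Long-Range Order

Locality of a single distribution is used for sampling by Gottwald and Reich [5] and quantified by Cui, Liu and Tong [6]. Optimal couplings of stationary processes are studied by Rüschendorf and Sei [7] and by Kolesnikov and Zaev [8]. The latter construct equivariant optimal maps from certain Gibbs measures to the Gaussian. They also give an obstruction to such maps in which one marginal is not ergodic, so that long-range dependence is present from the start. Gozlan, Malamut and Waldspurger [9] show by an example in $\mathbb R^2$ that functional inequalities can be lost along a Wasserstein geodesic. Balakrishnan [10] asks when a valid transport map is computationally easier than the optimal one, and Corollary 4.3 gives a separation in the number of pixels read. We know of no earlier example of long-range order in optimal transport between finitely dependent Markov fields.

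Our methods come from the random field Ising model. Imry and Ma [11] predicted that it is ordered at low temperature and weak disorder exactly when $D\ge3$. This was proved in [12, 13] for $D\geq3$ and in [14] for $D=2$. We borrow the idea of Ding and Zhuang [15] of flipping the field together with the spins, and the coarse-graining of Fisher, Fröhlich and Spencer [16]. Our marginals are smooth versions of the gauge-symmetric model of noisy edge observations [17, 18]. It is known that conditioning a field can reveal a phase transition [19], and that contour estimates yield slow mixing [20].

The new difficulty is that a transport plan has no given Hamiltonian. It contains two unknown potentials, determined by the marginal constraints, and they cannot be assumed local. Our contour argument uses only their symmetries and their Lipschitz bounds.

## 3 Two Local Distributions

Fix $D\ge2$ and a power of two $L\geq4$. Let $\Lambda=\{1,\dots,L\}^D$ and $N=L^D$. Each pixel $v\in\Lambda$ has $D+2$ channels
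$$(a_v,\ b_v,\ w_{v,1},\dots,w_{v,D}),$$
so $d=(D+2)N$. If $e=\{v,v+\mathbf e_i\}$ is an edge of $\Lambda$, we write $w_e=w_{v,i}$. We write $a(x),b(x),w(x)$ for the channels of $x\in\mathbb R^d$. For $\delta\in(0,1)$, let $p$ be the density on $[-1,1]$ proportional to $e^{t^2/\delta}$. It concentrates near $\pm1$ as $\delta\to0$.

**Definition 3.1 (Source and target).** Let $0<h\le1$ and $0\le h'\le1$. The source $\sigma$ is generated as follows.

1. Draw the $a_v$ independently from $p$.
2. Independently, draw the $b_v$ independently and uniformly from $[-h,h]$.
3. Given these, draw the $w_{v,i}$ independently. For an edge $e=\{u,v\}$, the variable $w_e$ has density
$$p(w)\big(1+(1-\delta)\,a_ua_v\,w\big).$$
If $v+\mathbf e_i\notin\Lambda$, then $w_{v,i}$ has density $p$.

The target $\tau$ is obtained by running the same procedure with $h'$ in place of $h$ and then exchanging the channels $a$ and $b$.

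Each distribution has a channel of approximate spins, a channel of pure noise, and channels recording noisy products of neighboring spins. When $h'=h$, exchanging $a_v$ and $b_v$ in every pixel transports $\sigma$ to $\tau$. When $h'=0$, channel $a$ of the target vanishes, and densities and gradients for the target refer to the remaining channels.

**Proposition 3.2.** *Each of $\sigma$ and $\tau$ has the following properties.*

1. *It is the restriction to $\Lambda$ of a stationary field on $\mathbb Z^D$, in which sets of pixels at $\ell^\infty$ distance at least $2$ are independent.*
2. *It is a nearest-neighbor Markov field with a smooth positive density on a box.*
3. *It satisfies a log-Sobolev inequality with a constant depending only on $D$ and $\delta$.*

The proof is in Appendix A. For a source configuration $x$, define its signs and its *vote* by
$$s_v=\operatorname{sgn}a_v(x),\qquad M(x)=\sum_{v\in\Lambda}s_v\,b_v(x).$$

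Here is the intuition for what follows. To save cost, the coupling matches the edge channels of $X$ and $Y$. The target spins $b(Y)$ then have the same neighboring products as $s$, so they are close to $s$ or to $-s$. The two choices contribute about $M$ and $-M$ to $\langle X,Y\rangle$, so the vote decides between them. The work lies in showing that different regions do not make different choices.

## 4 Theoretical Analysis

Fix $\varepsilon\in(0,1)$. The results below hold for a sufficiently small constant $c_0=c_0(D,\varepsilon)\in(0,\varepsilon]$. Put
$$\omega_L=1\quad(D\ge3),\qquad \omega_L=(\log_2L)^{3/2}\quad(D=2).$$

**Assumption 4.1 (Ordered regime).** The parameters satisfy $\delta\le c_0$, $\ \omega_L\max(h,h')\le c_0$ and $0\le\lambda\le c_0$.

Our main result identifies one channel of the optimal coupling.

**Theorem 4.2 (Transport takes a global vote).** *Suppose that Assumption 4.1 holds and that $\lambda\le c_0h\sqrt N$. If $(X,Y)\sim\pi_\lambda$, then for every pixel $v$,*
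$$\mathbb E\,\big|\,b_v(Y)-s_v\operatorname{sgn}M(X)\,\big|^2\le\varepsilon .$$
*The same bound holds with $T_\lambda(X)$ in place of $Y$.*

The condition $\lambda\le c_0h\sqrt N$ is automatic for the Brenier map. For $h=c_0/\omega_L$ it holds for all $\lambda\le c_0$ once $L$ is large.

**Corollary 4.3 (No local approximation).** *In the setting of Theorem 4.2, let $Z$ be the output of any randomized algorithm that adaptively reads at most $k<N$ pixels of $X\sim\sigma$. Then for every $v$,*
$$\big\|Z-b_v(T_\lambda(X))\big\|_{L^2}\ \ge\ 1-\sqrt\varepsilon-2\sqrt{\frac{k}{N-k}} .$$

The output $Z=0$ has error at most $1$. The corollary covers convolutional networks whose receptive fields have side $o(L)$. It also covers input-dependent choices of $o(N)$ pixels, even with full knowledge of both marginals.

The obstruction is also visible in the training objective.

**Theorem 4.4 (Local dual variables are suboptimal).** *There are absolute constants $\varepsilon_0,c_1,L_0>0$ with the following property. In the setting of Theorem 4.2, let $\varepsilon\le\varepsilon_0$ and $L\ge L_0$. Let $\varphi$ be a finite sum of bounded measurable functions, each depending only on the pixels in a cube of side at most $L/2$. Then for every bounded measurable $\psi$ (with $\varphi+\psi\leq c$ if $\lambda=0$),*
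$$J_\lambda(\varphi,\psi)\le\mathrm{OT}_\lambda-c_1h\sqrt N .$$

This includes convolutional networks with such receptive fields followed by a linear readout. Next we turn to sampling.

**Theorem 4.5 (Slow conditional Langevin dynamics).** *Suppose that Assumption 4.1 holds with $h'=0$ and $\lambda>0$. There are $c_2=c_2(D)>0$ and $L_1=L_1(D,\varepsilon,\lambda)$ such that, for $L\ge L_1$,*
$$\sigma\Big\{x:\ \operatorname{gap}\big(\pi_\lambda(\cdot\mid x)\big)\le e^{-c_2L^{D-1}}\Big\}\ge1-\varepsilon .$$

When $h'=0$, channel $a$ does not enter $\langle x,y\rangle$. Deleting it from both marginals therefore leaves the conditional laws unchanged. This gives an example in which both marginals are full-dimensional, finitely dependent and uniformly log-Sobolev, although we no longer claim that the source is Markov.

Nonlocality of the map and slow mixing both disappear at large regularization. For coordinates $k,l$, let $\operatorname{dist}(k,l)$ be the $\ell^1$ distance between their pixels.

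**Theorem 4.6 (The local phase).** *There is $\lambda_1=\lambda_1(D)$ such that, for all $\lambda\ge\lambda_1$, all parameters in Definition 3.1, all $L$ and all $x\in\mathcal X$,*
$$\max_k\sum_l e^{\operatorname{dist}(k,l)}\,\big|\partial_l(T_\lambda)_k(x)\big|\le1,\qquad \operatorname{gap}\big(\pi_\lambda(\cdot\mid x)\big)\ge c(D,\delta)>0 .$$

In this phase, setting all pixels farther than $r$ from $v$ to zero changes each output channel at $v$ by at most $e^{-r}$. For $D\geq3$, Theorems 4.2 and 4.6 apply to one fixed pair of fields, and only $\lambda$ changes. The ordered phase also has a consequence in infinite volume.

**Corollary 4.7 (Nonuniqueness for stationary fields).** *Let $D\ge3$, $\varepsilon<1/4$ and $\delta,h,h'\le c_0$. The two stationary fields of Proposition 3.2 have at least two distinct stationary couplings that minimize the expected squared distance per pixel.*

All of these statements are proved in Appendix B.

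## 5 Discussion and Future Work

Finite dependence, the Markov property, smoothness and a uniform log-Sobolev inequality together do not make optimal transport local. This confirms that the nonlocality suggested in [1] can occur even when the data have no long-range structure. Our examples also show that lowering the regularization can make conditional Langevin dynamics exponentially slower.

The results have limits. They concern a constructed family and do not show that natural images are in the ordered phase. The deficit guaranteed by Theorem 4.4 diverges for $h=c_0/\omega_L$, but it is small per pixel. A network that pools globally and then applies a nonlinearity can compute the vote and is not excluded. Theorem 4.5 fixes $\lambda$ before letting $L$ grow, and it concerns the spectral gap, not a particular initialization.

Three questions are not settled here. The first is whether there is a single critical regularization. The second is whether long-range order can occur between fixed smooth fields of this kind when $D=2$, where the theorem of Aizenman and Wehr [14] suggests that a different mechanism would be needed. The third is whether the source can be white noise.

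## A Properties of the Marginals and the Potentials

**Proof of Proposition 3.2.** Since $p$ is even, the edge densities integrate to one. The joint density is a product of smooth positive factors, each involving one pixel or two neighboring pixels. This gives item 2.

Generate each coordinate by applying its conditional quantile function to its own uniform variable. This represents either marginal as the law of
$$F(z),\qquad z\text{ uniform on }[0,1]^d. \tag{1}$$
Each coordinate of $F$ depends on at most three coordinates of $z$. Each coordinate of $z$ affects at most $2D+1$ coordinates of $F$, all within distance $1$ of it.

The quantile function of $p(w)(1+mw)$ is smooth jointly in its argument and in $|m|\le1-\delta$, because this density is smooth and bounded below. Hence $F$ is Lipschitz with a constant depending only on $D$ and $\delta$. The uniform measure on the cube is a $1$-Lipschitz image of the standard Gaussian, so item 3 follows from the Gaussian log-Sobolev inequality.

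The same procedure defines a stationary field on $\mathbb Z^D$. Pixel $v$ uses only the variables $z$ located at $v,v+\mathbf e_1,\dots,v+\mathbf e_D$, which gives the stated independence. A site outside $\Lambda$ has at most one neighbor in $\Lambda$. Averaging over its symmetric spin gives the corresponding $w_{v,i}$ the density $p$, independently of the other coordinates in $\Lambda$. This proves item 1. $\square$

For $S\subseteq\Lambda$, let $\partial S$ be the set of edges of $\Lambda$ with exactly one endpoint in $S$. Define three commuting orthogonal involutions of $\mathbb R^d$:

- $A_S$ negates $a_v$ for $v\in S$;
- $B_S$ negates $b_v$ for $v\in S$;
- $W_S$ negates $w_e$ for $e\in\partial S$.

By Definition 3.1, $\sigma$ is invariant under $B_S$ and $A_SW_S$, and $\tau$ is invariant under $A_S$ and $B_SW_S$. Put
$$\Delta_S(x)=\Phi(B_Sx)-\Phi(x),\qquad \Delta'_S(y)=\Psi(A_Sy)-\Psi(y).$$

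**Lemma A.1.** *We have $\Delta_\Lambda=\Delta'_\Lambda=0$. For every $S$ and every $r>0$,*
$$\pi_\lambda\Big\{\Delta_S(x)+\Delta'_S(y)+2\sum_{e\in\partial S}w_e(x)w_e(y)\le-r\Big\}\le e^{-r/\lambda},$$
*where the right side is $0$ if $\lambda=0$.*

*Proof.* If an orthogonal involution preserves both marginals, then by uniqueness it changes each potential by a constant. Applying it twice shows that the constant is zero. This applies to $A_\Lambda$ and $B_\Lambda$, because $\partial\Lambda=\emptyset$, and gives the first claim.

It also applies to $A_SB_SW_S$, so $\Psi(B_SW_Sy)=\Psi(A_Sy)$. Let $\Theta(x,y)=(B_Sx,\,B_SW_Sy)$. Since $\langle B_Sx,B_SW_Sy\rangle=\langle x,W_Sy\rangle$,
$$\Gamma(\Theta(x,y))-\Gamma(x,y)=\Delta_S(x)+\Delta'_S(y)+2\sum_{e\in\partial S}w_e(x)w_e(y).$$
The event in the lemma is therefore $\{\Gamma\ge\Gamma\circ\Theta+r\}$.

If $\lambda=0$, this event is null, since $\Gamma=0$ almost surely and $\Gamma\circ\Theta\ge0$. If $\lambda>0$, its probability is at most
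$$e^{-r/\lambda}\int e^{-\Gamma\circ\Theta/\lambda}\,d\sigma\, d\tau=e^{-r/\lambda},$$
because $\Theta$ preserves $\sigma\otimes\tau$. $\square$

## B Proofs

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $D$. We use three standard facts.

- *Bounded differences.* If a centered function of $m$ independent variables changes by at most $\ell$ when one variable changes, then it exceeds $r>0$ with probability at most $e^{-2r^2/(m\ell^2)}$.
- *Poincaré inequality.* The uniform measure on $[-h,h]^N$ satisfies $\operatorname{Var}f\le\frac{4h^2}{\pi^2}\mathbb E|\nabla f|^2\le\frac{h^2}2\mathbb E|\nabla f|^2$.
- *Anticoncentration.* A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation. In particular, a sum of $m$ independent uniform variables on $[-1,1]$ has density at most $\sqrt{3/m}$.

### B.1 Contours

Call two edges *adjacent* if they lie on a common unit square. Connectedness of edge sets refers to this relation.

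If $Q\subseteq\Lambda$ is a box with sides at most $2\ell$ and edge set $E(Q)$, then
$$\min(|S\cap Q|,|Q\setminus S|)\le C\ell\,|\partial S\cap E(Q)|. \tag{2}$$
Indeed, join each point of $S\cap Q$ to each point of $Q\setminus S$ by changing the coordinates in order. Every such path meets $\partial S$, and each edge lies on at most $C\ell|Q|$ of the paths.

Tile $\Lambda$ by dyadic cubes of side $2^k$. Let $S^k$ be the union of those cubes that have more than half of their points in $S$, so that $S^0=S$. The next lemma is a version of the coarse-graining in [16] for a box with free boundary.

**Lemma B.1.** *There are constants $C_0,\dots,C_3\ge1$, depending only on $D$, with the following properties. For $n\geq1$, let $m_k=\lfloor C_0n2^{-k(D-1)}\rfloor$, and let $K=K(n)$ be the least $k$ such that $2^k=L$ or $m_k=0$.*

1. *If $|\partial S|=n$, then $|S^k\triangle S^{k+1}|\le C2^kn$ for $k<K$. Moreover $S^K\in\{\emptyset,\Lambda\}$ and $\min(|S|,N-|S|)\le C_1n^2$.*
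2. *Let $\mathcal S_n(v)$ be the family of sets $S$ such that $\partial S$ is connected, has $n$ edges, and comes within distance $C_1n^2$ of $v$. For $k<K$, the pair $(S^k,S^{k+1})$ takes at most $e^{C_2(k+1)m_k}$ values on this family, and $(k+1)m_k\ge c\log(2n)$. In particular $|\mathcal S_n(v)|\le e^{C_3n}$.*

*Proof.* Write $\ell=2^k$. Summing (2) over the dyadic cubes gives $|S\triangle S^k|\le C\ell n$, and hence the first bound.

Call a pair of neighboring cubes a *face* if exactly one of them lies in $S^k$. The union of such a pair contains at least $\ell^D/2$ points of $S$ and at least $\ell^D/2$ points of its complement. By (2) it contains at least $c\ell^{D-1}$ edges of $\partial S$. Each edge belongs to at most $2D$ such unions. So, for a suitable $C_0$, there are at most $m_k$ faces.

It follows that $S^K\in\{\emptyset,\Lambda\}$. Also $K\geq1$ and $m_{K-1}\ge1$, so $2^K\le2C_0n$. Thus $|S\triangle S^K|\le C_1n^2$, which proves item 1.

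Now let $k<K$ and $m=m_k\ge1$. Then $n\le2m\ell^{D-1}$, so $\log(2n)\le C(k+1)m$. The faces determine $S^k$ up to complementation, so it suffices to count nonempty sets of faces.

For each face, mark an edge of $\partial S$ in the union of its two cubes. Since $\partial S$ is connected, some walk of at most $2n$ steps visits all of its edges. List the marks in the order of this walk, repeating the last one until there are $m$ entries.

There are at most $Cn^{2D}$ choices for the first mark. The successive displacements of the doubled midpoints are integer vectors of total $\ell^1$ length at most $4n$. They can be chosen in at most
$$2^{Dm}\binom{4n+Dm}{Dm}\le\big(C(1+n/m)\big)^{Dm}\le e^{C(k+1)m}$$
ways. Each mark is compatible with at most $2D$ faces. Hence $S^k$ takes at most $e^{C(k+1)m_k}$ values.

The bound for pairs follows because $m_{k+1}\le m_k$ and $S^K$ takes at most two values. The case $k=0$ bounds $|\mathcal S_n(v)|$. $\square$

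Let $\eta\in\{\pm1\}^\Lambda$. Call $S$ a *wall* of $\eta$ if $\eta_u\ne\eta_v$ for at least $15/16$ of the edges $\{u,v\}\in\partial S$.

**Lemma B.2.** *There is a function $q:\{\pm1\}^\Lambda\to\{\pm1\}$ with $q(-\eta)=-q(\eta)$ such that, for every $v$:*

1. *If $\eta_v\ne q(\eta)$, then $\eta$ has a wall in $\mathcal S_n(v)$ for some $n\ge1$.*
2. *If $L\ge C$ and changing one spin of $\eta$ changes $q$, then $\eta$ has a wall in $\mathcal S_n(v)$ for some $n\ge c_3L^{D-1}$. Here $c_3=c_3(D)>0$.*

*Proof.* Split the set of edges across which $\eta$ disagrees into connected components. Each unit square contains an even number of disagreeing edges, all in the same component. So each component meets every unit square in an even number of edges. The unit squares generate the cycle space of $\Lambda$ modulo $2$. Each component therefore meets every cycle evenly, and so has the form $\partial S_i$.

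Choose $S_i$ with $|S_i|\le N/2$, breaking ties by a rule that depends only on the component. The configuration $\eta\prod_i(-1)^{\mathbf 1_{S_i}}$ has no disagreeing edge. Let $q(\eta)$ be its constant value. This function is odd.

If $\eta_v\ne q(\eta)$, then $v\in S_i$ for some $i$. With $n=|\partial S_i|$, Lemma B.1 gives $\operatorname{dist}(v,\partial S_i)\le|S_i|\le C_1n^2$. This proves item 1.

Suppose that $\eta$ and $\eta'$ differ only at $u$ and that $q(\eta)\neq q(\eta')$. They have the same components, apart from at most $C$ components that contain, or are adjacent to, an edge at $u$. Since $q$ changes, the sets $S_i$ of these exceptional components cover $\Lambda\setminus\{u\}$. One of them, say $S$, satisfies $cN\le|S|\le N/2$.

By (2), $n=|\partial S|\ge c_3L^{D-1}$. The configuration $\eta$ disagrees across all but at most $2D$ edges of $\partial S$. For large $L$ the set $S$ is thus a wall of $\eta$, and $C_1n^2\ge DL$, so $S\in\mathcal S_n(v)$. $\square$

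### B.2 Walls Are Unlikely Under the Optimal Coupling

We first show that the potentials are unlikely to compensate for the cost of a wall.

**Lemma B.3.** *For every $\beta>0$ there is $c_*=c_*(D,\beta)>0$ with the following property. If $\omega_L\max(h,h')\le c_*$, then for every $\lambda\ge0$ and every $v$, the sets*
$$G=\{x:\Delta_S(x)\le n/4\text{ for all }n\geq1,\ S\in\mathcal S_n(v)\},$$
$$G'=\{y:\Delta'_S(y)\le n/4\text{ for all }n\geq1,\ S\in\mathcal S_n(v)\}$$
*satisfy $\sigma(G)\geq1-\beta$ and $\tau(G')\ge1-\beta$. If $h'=0$, then $G'=\mathcal Y$.*

*Proof.* Let $U=S\triangle S'$, and condition on all coordinates of $X$ except $(b_u)_{u\in U}$. The difference
$$\Delta_S-\Delta_{S'}=\Phi(B_SX)-\Phi(B_{S'}X)$$
is an odd function of these independent symmetric variables. Changing one of them changes it by at most $4h$. Hence, for $r>0$,
$$\sigma\big\{\Delta_S-\Delta_{S'}>h\sqrt{8|U|\,r}\big\}\le e^{-r}. \tag{3}$$

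Apply (3) with $r=R(k+1)m_k$ to every pair $(S^k,S^{k+1})$ in Lemma B.1, where $R>C_2$. The probability that any of these bounds fails is at most
$$\sum_{n\ge1}\sum_{k<K(n)}e^{-(R-C_2)(k+1)m_k}\le\sum_{n\ge1}Cn\,(2n)^{-c(R-C_2)} .$$
This is at most $\beta$ for a suitable $R=R(D,\beta)$.

Suppose that none fails. Since $\Delta_{S^K}=0$ by Lemmas A.1 and B.1, telescoping gives, for all $S\in\mathcal S_n(v)$,
$$\Delta_S\le Ch\sum_{k<K}\sqrt{2^kn\,R(k+1)m_k}\le C\sqrt R\,hn\sum_{k<\log_2L}\sqrt{k+1}\;2^{-k(D-2)/2}\le C\sqrt R\,h\,\omega_L\,n .$$
This is at most $n/4$ when $c_*$ is small.

The proof for $G'$ is the same, with $\Psi$, channel $a$ and $h'$. If $h'=0$, then $A_S$ fixes every point of $\mathcal Y$, so $\Delta'_S=0$. $\square$

Let $(X,Y)\sim\pi_\lambda$. Given $(X,Y)$, draw independent signs $t_v\in\{\pm1\}$ with means $b_v(Y)$, and set
$$\eta_v=s_vt_v .$$

**Proposition B.4.** *Let $\beta>0$, and suppose that Assumption 4.1 holds with $c_0$ small enough in terms of $D$ and $\beta$. Then the conclusion of Lemma B.3 holds, and for every $v$ and $m\ge1$,*
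$$\mathbb P\big(X\in G,\ Y\in G',\ \eta\text{ has a wall in }\mathcal S_n(v)\text{ for some }n\ge m\big)\le\beta e^{-m}.$$
*In particular, $\mathbb P(\eta_v\ne q(\eta))\le3\beta$.*

*Proof.* For an edge $e=\{u,u'\}$, put
$$\xi_e=|w_e(X)-s_us_{u'}|,\qquad \xi'_e=|w_e(Y)-t_ut_{u'}| .$$
These variables lie in $[0,2]$. The law of each of the two families is determined by the corresponding marginal alone.

As $\delta\to0$, spins and edge variables concentrate near $\pm1$. The probability that $\operatorname{sgn}w_e(X)\ne s_us_{u'}$ equals $\frac12\mathbb E[1-(1-\delta)|a_ua_{u'}w_e|]$, which tends to $0$. The same holds for the target, and $\mathbb P(t_u\ne\operatorname{sgn}b_u(Y))\to0$. So $\xi_e$ and $\xi'_e$ tend to $0$ in probability, uniformly in the other parameters.

The edges of $\Lambda$ split into $2D$ matchings, and within a matching the $\xi_e$ are independent. Fix $R>0$ and put $\theta=16(R+1)$. If $|\partial S|=n$ and $\delta$ is small in terms of $D$ and $R$, then Hölder's inequality gives
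$$\mathbb E\exp\Big(\theta\sum_{e\in\partial S}\xi_e\Big)\le\big(\mathbb E\,e^{2D\theta\xi_e}\big)^{n/(2D)}\le e^n .$$
Thus $\sum_{\partial S}\xi_e>n/16$ has probability at most $e^{-Rn}$. The same holds for $\xi'$.

Suppose that $S\in\mathcal S_n(v)$ is a wall and that both sums are at most $n/16$. Since $|w_e(X)w_e(Y)-\eta_u\eta_{u'}|\le\xi_e+\xi'_e$,
$$\sum_{e\in\partial S}w_e(X)w_e(Y)\le-\frac{7n}8+\frac n8=-\frac{3n}4 .$$
If also $X\in G$ and $Y\in G'$, then the event in Lemma A.1 occurs with $r=n$. The probability in the proposition is therefore at most
$$\sum_{n\ge m}e^{C_3n}\big(2e^{-Rn}+e^{-n/\lambda}\big).$$
This is at most $\beta e^{-m}$ when $R$ is large and $\lambda$ is small. The last claim follows by taking $m=1$ and using Lemmas B.2 and B.3. $\square$

### B.3 The Global Vote

**Proof of Theorem 4.2.** Let $\gamma\in(0,1)$ be small, and write $q=q(\eta)$. We have $\mathbb E|b_v(Y)-t_v|^2=\mathbb E[1-b_v(Y)^2]$, which tends to $0$ with $\delta$. By Proposition B.4 we can therefore choose $c_0$ so that
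$$\mathbb E|b_v(Y)-qs_v|^2\le\gamma^3\quad\text{for all }v. \tag{4}$$
It remains to identify $q$ with $\operatorname{sgn}M$.

Given $x$, define
$$P_\pm=\{y\in\mathcal Y:\ |b(y)\mp s|\le\gamma\sqrt N\}.$$
These compact sets have positive $\tau$-measure and do not depend on $b(x)$. By (4) and Markov's inequality, $\mathbb P(Y\notin P_q)\le\gamma$.

Let $\Phi_\pm(x)$ be given by the formula for $\Phi(x)$ in Proposition 2.2, with the integral or the maximum restricted to $P_\pm$. For $y\in P_+$, the function $\langle x,y\rangle-M(x)$ is affine in $b(x)$ with slope $b(y)-s$. Hence $\rho=\Phi_+-M$ is $\gamma\sqrt N$-Lipschitz in $b(x)$.

Since $B_\Lambda$ preserves $\tau$ and $\Psi$ and exchanges $P_+$ with $P_-$, we have $\Phi_-=\Phi_+\circ B_\Lambda$. Thus
$$\Phi_+-\Phi_-=2M+\mathcal R,\qquad \mathcal R=\rho-\rho\circ B_\Lambda .$$
The remainder $\mathcal R$ is odd and $2\gamma\sqrt N$-Lipschitz in $b(x)$. The Poincaré inequality, applied conditionally on the other channels, gives $\mathbb E\mathcal R^2\le2\gamma^2h^2N$.

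Put $r=h\sqrt{\gamma N}$. By Chebyshev's inequality and anticoncentration,
$$\mathbb P(|\mathcal R|>r)\le2\gamma,\qquad\mathbb P(|M|\le r)\le2\sqrt{3\gamma}.$$
Outside these two events,
$$\Phi_{-\operatorname{sgn}M}\le\Phi_{\operatorname{sgn}M}-r\le\Phi-r .$$
If $\lambda>0$, the conditional probability given $X$ that $Y\in P_{-\operatorname{sgn}M}$ is then at most $e^{-r/\lambda}\le e^{-\sqrt\gamma/c_0}$. This is at most $\gamma$ for small $c_0$. If $\lambda=0$, that probability is zero, because $Y$ attains the maximum defining $\Phi(X)$.

Altogether, $\mathbb P(q\ne\operatorname{sgn}M)\le4\gamma+2\sqrt{3\gamma}$. Combined with (4), this proves the theorem when $\gamma$ is small in terms of $\varepsilon$. The claim for $T_\lambda$ follows from Jensen's inequality. $\square$

**Proof of Corollary 4.3.** Reveal the channels $a$ and $w$ to the algorithm at no charge, and assume that it reads exactly $k$ distinct pixels. The variables $s_ub_u(X)/h$ are independent and uniform on $[-1,1]$, and they are independent of the revealed channels. The values read are therefore independent uniforms. Given the transcript $\mathcal F$, which includes the algorithm's randomness, so are the unread values.

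Write $M/h=M_1+M_2$ for the read and unread parts. Then $\mathbb EM_1^2=k/3$, and
$$|\mathbb E[\operatorname{sgn}M\mid\mathcal F]|=\mathbb P(|M_2|\le|M_1|\mid\mathcal F)\le2|M_1|\sqrt{3/(N-k)} .$$
Since $Z$ and $s_v$ are $\mathcal F$-measurable,
$$\|Z-s_v\operatorname{sgn}M\|_{L^2}\ge\|\operatorname{sgn}M-\mathbb E[\operatorname{sgn}M\mid\mathcal F]\|_{L^2}\ge1-2\sqrt{k/(N-k)} .$$
Theorem 4.2 and the triangle inequality finish the proof. $\square$

### B.4 Local Dual Variables

**Proof of Theorem 4.4.** We perturb the source in a way that lowers the transport cost but leaves $\mathbb E\varphi$ unchanged.

Let $\chi$ be the increasing map from the standard Gaussian to the uniform law on $[-1,1]$. It is odd, $0<\chi'<1$, and $\chi''$ is bounded. Write $b_v(X)=hs_v\chi(g_v)$. The $g_v$ are independent standard Gaussians, independent of $a(X)$ and $w(X)$. Put $\alpha=\mathbb E\chi'(g_v)=\mathbb E[g_v\chi(g_v)]>0$.

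Let $\Lambda_1=\{v:v_1\le L/4\}$ and $\Lambda_2=\{v:v_1>3L/4\}$. Each has $n_0=N/4$ pixels. Define
$$Z_i=n_0^{-1/2}\sum_{v\in\Lambda_i}g_v,\qquad\zeta=\frac{3Z_1-Z_2}5 .$$
Obtain $X'$ from $X$ by adding $\zeta/\sqrt{n_0}$ to $g_v$ for every $v\in\Lambda_2$, and let $\sigma'$ be its law.

This operation replaces $Z_2$ by the standard Gaussian $(3Z_1+4Z_2)/5$. It does not change the deviations of $(g_v)_{v\in\Lambda_2}$ from their average. It follows that $\sigma'$ and $\sigma$ have the same marginal on $\Lambda\setminus\Lambda_1$. They also have the same marginal on $\Lambda\setminus\Lambda_2$, where nothing changes. No cube of side $L/2$ meets both slabs, so
$$\mathbb E\varphi(X')=\mathbb E\varphi(X),\qquad\mathbb E|X'|^2=\mathbb E|X|^2 .$$

The only change in law is that two standard Gaussians acquire correlation $3/5$. Hence $\mathrm{KL}(\sigma'\|\sigma)=\log(5/4)<1$. Let $\pi'$ be the law of $(X',Y)$. By data processing,
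$$\mathrm{KL}(\pi'\|\sigma\otimes\tau)=I(X';Y)+\mathrm{KL}(\sigma'\|\sigma)\le I(X;Y)+1,$$
where $I$ denotes mutual information.

For $\lambda>0$, apply $\lambda e^{u/\lambda-1}\ge uf-\lambda f\log f$ with $u=\varphi+\psi-c$ and $f=d\pi'/d(\sigma\otimes\tau)$. For $\lambda=0$, integrate the constraint against $\pi'$. In both cases,
$$J_\lambda(\varphi,\psi)\le\mathrm{OT}_\lambda-\mathbb E\langle X'-X,Y\rangle+\lambda. \tag{5}$$

The vector $X'-X$ lies in channel $b$ and has norm at most $h|\zeta|$, where $\mathbb E\zeta^2<1$. Theorem 4.2 and the Cauchy–Schwarz inequality give
$$\mathbb E\langle X'-X,Y\rangle\ge\mathbb E\big[\operatorname{sgn}M(X)\,\big(M(X')-M(X)\big)\big]-h\sqrt{\varepsilon N}. \tag{6}$$

By Taylor's formula and the law of large numbers,
$$\frac{M(X')-M(X)}{h\sqrt{n_0}}-\alpha\zeta\longrightarrow0\quad\text{in }L^2\text{ as }N\to\infty .$$
By the central limit theorem, $(M(X)/(h\sqrt N),\zeta)$ converges in law to a centered Gaussian pair with covariance $\alpha/5>0$. Since $\zeta$ is bounded in $L^2$, the expectation $\mathbb E[\zeta\operatorname{sgn}M(X)]$ converges to a positive absolute constant. The laws of these normalized variables depend only on $N$.

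So, for $L\geq L_0$, the first term on the right of (6) is at least $2c_1h\sqrt N$, with $c_1>0$ absolute. Finally, $\lambda\le c_0h\sqrt N\le\varepsilon h\sqrt N$. Choose $\varepsilon_0$ with $\sqrt{\varepsilon_0}+\varepsilon_0\le c_1$, and combine (5) and (6). $\square$

### B.5 Slow Mixing

**Proof of Theorem 4.5.** Apply Proposition B.4 with $\beta=\varepsilon/3$ at any fixed site. Given $x$, we use the test function
$$f(y)=\mathbb E[q(\eta)\mid X=x,\,Y=y].$$
It is an odd multilinear polynomial in $b(y)$, and it depends on $x$ only through $s$.

Call a site *pivotal* if changing its spin changes $q(\eta)$. Let $\vartheta(x,y)$ be the conditional probability that a pivotal site exists. The derivative of $f$ in $b_u$ is at most, in absolute value, the conditional probability that $u$ is pivotal. Together with the Efron–Stein inequality for the independent signs $t_u$, this gives
$$|\nabla f|^2\le N\vartheta,\qquad1-f^2\le N\vartheta. \tag{7}$$

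Put $\bar\vartheta(x)=\mathbb E[\vartheta(X,Y)\mid X=x]$ and $m=c_3L^{D-1}$. Since $h'=0$, we have $G'=\mathcal Y$. Lemma B.2 and Proposition B.4 then give $\mathbb E[\bar\vartheta(X)\mathbf 1_G(X)]\le e^{-m}$ for large $L$. Hence
$$\bar\vartheta(x)\le e^{-m/2} \tag{8}$$
outside a set of $\sigma$-measure at most $\beta+e^{-m/2}$.

We also need both values of $q$ to have enough conditional mass. Let $p_\pm(x)=\mathbb P(q=\pm1\mid X=x)$. Then
$$\lambda\log\frac{p_+(x)}{p_-(x)}=\lambda\log\frac{\int(1+f)\,e^{(\langle x,y\rangle-\Psi(y))/\lambda}\,d\tau}{\int(1-f)\,e^{(\langle x,y\rangle-\Psi(y))/\lambda}\,d\tau}.$$
The substitution $y\mapsto B_\Lambda y$ shows that this function is odd in $b(x)$. Its partial derivatives in $b(x)$ are differences of two averages of coordinates of $y$, so they are bounded by $2$. By the Poincaré inequality its second moment is at most $2h^2N$.

Outside a set of measure at most $\beta$, we therefore have
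$$\Big|\log\frac{p_+}{p_-}\Big|\le\kappa:=\frac h\lambda\sqrt{\frac{2N}\beta},\qquad\text{and so}\qquad4p_+p_-\ge e^{-\kappa}. \tag{9}$$
Assumption 4.1 gives $h\sqrt N\le L^{D/2}/\omega_L=o(L^{D-1})$, both for $D=2$ and for $D\geq3$. Thus $\kappa\le m/8$ for $L\ge L_1$.

When (8) and (9) hold, (7) gives
$$\operatorname{Var}(f\mid x)\ge1-N\bar\vartheta-(p_+-p_-)^2\ge e^{-m/8}-Ne^{-m/2}.$$
Therefore, for large $L$,
$$\operatorname{gap}(\pi_\lambda(\cdot\mid x))\le\frac{Ne^{-m/2}}{e^{-m/8}-Ne^{-m/2}}\le e^{-m/4}.$$
The exceptional set has measure at most $2\beta+e^{-m/2}\le\varepsilon$. $\square$

### B.6 The Local Phase

We recall two consequences of Dobrushin's condition. Let $\mu$ have a positive continuous density on $[0,1]^d$. Suppose that changing $z_j$ changes the conditional law of $z_i$, given all other coordinates, by at most $\mathsf C_{ij}$ in total variation. Suppose also that $\mathsf C$ is symmetric with row sums at most $1/2$. Then, by Föllmer [21] and Wu [22] respectively,
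$$|\operatorname{Cov}_\mu(f,g)|\le\sum_{i,j}\operatorname{osc}_i(f)\,\big((I-\mathsf C)^{-1}\big)_{ij}\operatorname{osc}_j(g),\qquad\operatorname{Var}_\mu f\le2\sum_i\mathbb E_\mu\operatorname{Var}_if. \tag{10}$$
Here $\operatorname{osc}_i$ is the largest oscillation in coordinate $i$, and $\operatorname{Var}_i$ is the conditional variance in that coordinate.

**Proof of Theorem 4.6.** For a nonnegative matrix put $\|\mathsf B\|=\max_k\sum_le^{\operatorname{dist}(k,l)}\mathsf B_{kl}$. This norm is submultiplicative. Call $U\in C^2([-1,1]^d)$ *tame* if $|\partial_kU|\le1$ for all $k$ and the matrix $\mathsf B_{kl}=\sup|\partial_k\partial_lU|$ has norm at most $1$.

Let $U$ be tame, let $x\in[-1,1]^d$, and let $\mu_x$ be the probability measure proportional to $e^{(\langle x,y\rangle-U(y))/\lambda}d\tau(y)$. By (1), $\mu_x$ is the image under $F$ of the measure on $[0,1]^d$ with density proportional to $e^H$, where
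$$H(z)=\big(\langle x,F(z)\rangle-U(F(z))\big)/\lambda .$$

Let $I_i$ be the set of coordinates of $F$ affected by $z_i$. Then $\operatorname{osc}_i(H)\le4|I_i|/\lambda$, so every mixed second difference of $H$ is at most $C/\lambda$. If $I_i\cap I_j=\emptyset$, the four values of $F$ in a mixed difference in $(z_i,z_j)$ form a parallelogram. That difference is then at most
$$\frac4\lambda\sum_{k\in I_i,\ l\in I_j}\mathsf B_{kl}.$$

The total variation distance between two densities is at most the oscillation of their log-ratio. These bounds therefore define a symmetric Dobrushin matrix $\mathsf C$ that does not depend on $x$. Each $I_i$ lies within distance $1$ of $i$, and each coordinate belongs to at most three of these sets. Hence $\|\mathsf C\|\le C/\lambda$, which is at most $1/2$ for $\lambda\geq\lambda_1$.

By (10), the matrix with entries $\sup_x|\operatorname{Cov}_{\mu_x}(y_k,y_l)|$ has norm at most $C$. The function
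$$x\mapsto\lambda\log\int e^{(\langle x,y\rangle-U(y))/\lambda}d\tau(y)$$
has gradient $\mathbb E_{\mu_x}y$ and Hessian $\operatorname{Cov}_{\mu_x}(y)/\lambda$. So it is tame when $\lambda_1$ is large enough.

Moreover, each one-coordinate conditional density of $z$ lies between $e^{-C/\lambda}$ and $e^{C/\lambda}$, so it has a bounded Poincaré constant. The second inequality in (10) and the Lipschitz bound on $F$ give $\operatorname{gap}(\mu_x)\ge c(D,\delta)$.

The same argument applies with $\sigma$ in place of $\tau$. Hence all Sinkhorn iterates started from $U=0$ are tame. By Proposition 2.2, the densities of the corresponding measures $\mu_x$ converge uniformly to that of $\pi_\lambda(\cdot\mid x)$. The covariance bound and the Poincaré inequality pass to the limit. Since $\nabla T_\lambda(x)=\operatorname{Cov}(Y\mid X=x)/\lambda$, both claims follow. $\square$

### B.7 Stationary Couplings

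**Proof of Corollary 4.7.** Take $\lambda=0$. Extend $(X,Y)$ by zero outside $\Lambda$, and translate a uniformly chosen pixel to the origin. Let $\pi_\infty$ be a subsequential weak limit as $L\to\infty$. It is a stationary coupling of the two fields. It is optimal, because every stationary coupling restricts to a coupling on $\Lambda$ and so costs at least as much per pixel as $\pi_0$.

Put $m_v=s_vb_v(Y)$. Theorem 4.2 gives $\mathbb E[m_um_v]\ge1-2\sqrt\varepsilon$ for all $u,v$. This passes to the limit, since $a_v(X)\ne0$ almost surely. The ergodic average $\bar m$ of the $m_v$ under $\pi_\infty$ therefore satisfies $\mathbb E\bar m^2\ge1-2\sqrt\varepsilon>0$.

Negating channel $b$ in both fields preserves $\pi_0$, by uniqueness, and hence preserves $\pi_\infty$. It also negates $\bar m$. So the translation-invariant events $\{\bar m>0\}$ and $\{\bar m<0\}$ both have positive probability.

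Both marginals are finitely dependent and hence ergodic. Conditioning $\pi_\infty$ on an invariant event of positive probability thus gives another stationary coupling of the same marginals. The optimal coupling $\pi_\infty$ is the average of its conditionings on the sign of $\bar m$, so each of these is optimal. Those for $\bar m>0$ and $\bar m<0$ are distinct. $\square$
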